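\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,float,algorithm}
\makeatletter
\renewcommand{\fnum@algorithm}{\fname@algorithm}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\DDD}{\mathcal D}
\newcommand{\FFF}{\mathcal F}
\newcommand{\RRR}{\mathcal R}
\newcommand{\ZZZ}{\mathcal Z}
\newcommand{\error}{\operatorname{error}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
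\newcommand{\kgon}{\texttt{k-GON}}
\newcommand{\kuniongon}{\texttt{k-UNION-GON}}
\newcommand{\disjoint}{\texttt{DISJOINT}}

\begin{document}

\title{Differentially Private Agnostic Learning of Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give polynomial-time differentially private algorithms that learn a polygon with $k$ edges over the grid $[d]\times[d]$ under arbitrary label noise. With $(\eps,\delta)$-differential privacy, they come within $\alpha$ of the best polygon using $\tilde O\left(\frac{k}{\alpha^2}+\frac{k\log^*d}{\alpha\eps}\right)$ examples. With pure privacy $\log^*d$ becomes $\log d$, and the bound is then nearly optimal in all parameters. For unions of overlapping polygons our bounds have $k^2$ in place of $k$, and we show that this exponent is tight: if local generators on expanders are pseudorandom, then no polynomial-time learner, private or not, succeeds with $k^{2-\gamma}$ examples, although $\tilde O(k)$ examples suffice in exponential time. Our main tool is a private version of the cutting lemma of computational geometry.
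\end{abstract}

\section{Introduction}

Much of what one would like to learn from location data is a shape, such as the area hit by an outage or an epidemic. Locations are also among the most sensitive records that people share. The model of {\em private learning}~\cite{KLNRS08} asks that such tasks be carried out under the following guarantee.

\begin{definition}[\cite{DMNS06}]
A randomized algorithm $\AAA$ is $(\eps,\delta)$-{\em differentially private} if
$$\Pr[\AAA(S)\in E]\leq e^{\eps}\cdot\Pr[\AAA(S')\in E]+\delta$$
for every event $E$, whenever the sample $S'$ is obtained from $S$ by replacing one example. The case $\delta=0$ is called {\em pure} privacy.
\end{definition}

Kaplan, Mansour, Matias and Stemmer~\cite{KMMS19} showed that a union of polygons with $k$ edges in total, over a $d\times d$ grid, can be learned privately to error $\alpha$ from $\tilde O(\frac{k\log d}{\alpha\eps})$ examples. Their running time is polynomial in $k$ and in $\log d$, which matters because $d$ stands for the machine precision. However, they require every label to be correct. Real reports contain mistakes, and real shapes are only approximately polygons. The appropriate model is {\em agnostic} learning, in which the labels are arbitrary and the learner must do almost as well as the best concept in the class.

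In this work we determine what noise costs an efficient private learner. If the polygons do not overlap, the sample size stays nearly linear in $k$, and its dependence on the grid can even be reduced to $\log^*d$. If they may overlap, the sample size becomes quadratic in $k$, for reasons that are purely computational.

\subsection{A Non-Private Agnostic Learner and Existing Techniques}

The learner of~\cite{KMMS19} is a variant of private greedy set cover~\cite{GLMRT10}. It repeatedly selects a triangle that contains many positive examples and almost no negative ones. Under noise there may be no such triangle. Without privacy, the usual substitute is dynamic programming (see~\cite{Fischer95,EGR25} for agnostic learners of convex polygons). For a general polygon, the plane can be cut recursively into $O(k\log k)$ simple cells, each lying inside or outside the polygon~\cite{PY90}. If the cuts are taken from a short list of candidate lines, then the best such partition can be found in polynomial time. Replacing maxima by sums turns this dynamic program into a sampler for the exponential mechanism~\cite{MT07}.

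The difficulty is the list of candidates. The lines through pairs of examples reveal the examples, and the lines through pairs of grid points are too many. Public data would supply a list~\cite{ABM19}, but we have none. We need a short private list that approximates {\em every} halfplane up to about $\alpha n/k$ of the $n$ examples. For $n$ to be nearly linear in $k$, this error must be only polylogarithmic in $n$. In comparison, privately {\em counting} the examples in every halfplane requires error $\Omega(n^{1/4})$~\cite{MN12}.

Other known tools do not resolve this. Learners with a $\log^*d$ dependence are known for thresholds~\cite{CLNSS23} and for a single halfspace~\cite{NTY25,KT26}. Generic transformations extend them to Boolean combinations and to the agnostic model~\cite{ABMS20}, but they lose polynomial factors in $k$ and take time exponential in $k$.

\subsection{Our Results}

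Our first result is an efficient private agnostic learner for (not necessarily convex) polygons.\footnote{The $\tilde O$ notation hides factors polylogarithmic in the displayed bound, in $1/\beta$, and (when $\delta>0$) in $1/\delta$.}

\begin{theorem}\label{thm:introSimple}
Simple polygons with $k$ edges, and unions of disjoint polygons with $k$ edges in total, have efficient private $(\alpha,\beta)$-agnostic learners with sample complexity
$$\tilde O\left(\frac{k}{\alpha^2}+\frac{k\log^*d}{\alpha\eps}\right)\ \text{ for }\delta>0,\qquad\text{and}\qquad \tilde O\left(\frac{k}{\alpha^2}+\frac{k\log d}{\alpha\eps}\right)\ \text{ for }\delta=0.$$
\end{theorem}

For $k\le d$, the second bound is optimal up to the hidden factors, even among inefficient learners (Remark~\ref{rem:optimal}). In the first bound, the dependence on $\log^*d$ cannot be removed~\cite{ALMM19}; see~\cite{DS26} for lower bounds for polygons. As in~\cite{KMMS19}, the learners are improper. They return a union of $O(k\log k)$ simple pieces.

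The theorem rests on a solution to the problem of candidate lines.

\begin{theorem}[informal]\label{thm:introCutting}
Given $n$ grid points, one can privately and efficiently compute a list of halfplanes with the following property. Every halfplane in the plane lies between the intersection and the union of at most three listed halfplanes, and it differs from that intersection on at most $s$ input points. Here $s=\frac{\log^*d}{\eps}\polylog\frac{n}{\delta}$ for $\delta>0$, and $s=O(\frac{\log(dn)}{\eps})$ for $\delta=0$.
\end{theorem}

In the dual plane, where the input points become lines, this is a {\em cutting}~\cite{Clarkson87}: a cover of the plane by triangles, each crossed by at most $s$ input lines. Such a cover may need $(n/s)^2$ triangles, and every input line may cross $n/s$ of them, so we cannot afford to compute the triangles one by one. Instead, we refine a small random subset of the current triangles, chosen so that every input line is used a polylogarithmic number of times. We then show that the resulting information also refines most of the triangles that we never examined.

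Finally, we turn to the full class studied in~\cite{KMMS19}, in which the polygons may overlap.

\begin{theorem}[informal]\label{thm:introUnion}
Unions of polygons with $k$ edges in total have efficient private agnostic learners with the sample complexity of Theorem~\ref{thm:introSimple}, with $k^2$ in place of $k$. Under Assumption~\ref{ass:prg}, for every $\gamma>0$ there is a constant $\alpha>0$ such that no efficient learner, even a non-private one, achieves excess error $\alpha$ with $k^{2-\gamma}$ examples. This holds already for $d=k$.
\end{theorem}

For these parameters $\tilde O(k)$ examples suffice if either the labels are correct~\cite{KMMS19} or the running time is unrestricted~\cite{KLNRS08}. Gaps of this kind are known in high dimension~\cite{DLS13}. We are not aware of an earlier one for a natural class of shapes in the plane.

Assumption~\ref{ass:prg} states that local pseudorandom generators are secure on all sufficiently good expanders. It is a known assumption, but it is stronger than security on random hypergraphs. We need the stronger form because our hypergraph must come from incidences of points and lines. Against low-degree tests, our lower bound is unconditional (Remark~\ref{rem:lowdegree}).

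\section{Preliminaries}

The domain is the grid $X_d^2=\{0,1,\dots,d\}^2$, and $0<\eps\le1$ throughout. Samples are multisets, and $|S\cap A|$ is the number of examples of $S$ located in $A$. We identify a subset of the plane with its indicator function. An algorithm is {\em efficient} if its expected running time is polynomial in the sample size, in $k$ and in $\log d$, and its hypothesis can be evaluated in polynomial time. The letter $C$ denotes sufficiently large absolute constants.

For a distribution $\DDD$ on $X_d^2\times\{0,1\}$, let $\error_\DDD(h)=\Pr_{(z,\sigma)\sim\DDD}[h(z)\neq\sigma]$. For a labeled sample $S$, let $\error_S(h)$ be the fraction of $S$ that $h$ misclassifies.

\begin{definition}[Agnostic learner]
An algorithm is an {\em $(\alpha,\beta)$-agnostic learner} for a class $H$ with sample complexity $n$ if, for every $\DDD$, given $n$ independent examples from $\DDD$, with probability at least $1-\beta$ it returns $h$ with $\error_\DDD(h)\le\opt+\alpha$, where $\opt=\min_{c\in H}\error_\DDD(c)$.
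\end{definition}

\begin{theorem}[\cite{HW87,LLS01}]\label{thm:vc}
Fix a family of sets of VC dimension $v\ge1$ and a distribution $\mu$, and let $\mu_n$ be the empirical measure of $n$ independent draws. Let $\alpha\le1$ and $p\ge\alpha$, and put $\Gamma=v\log\frac2\alpha+\log\frac1\beta$. Each of the following holds with probability at least $1-\beta$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $n\ge C\Gamma/\alpha$, then every set $A$ in the family with $\mu_n(A)=0$ has $\mu(A)\le\alpha$.
\item If $n\ge Cp\Gamma/\alpha^2$, then every set $A$ in the family has $|\mu_n(A)-\mu(A)|\le\frac\alpha4\max\{1,\mu(A)/p\}$.
\end{enumerate}
\end{theorem}

A family defined by a fixed first-order formula over the reals has constant VC dimension, and unions of $K$ sets from such a family have VC dimension $O(K\log K)$.

\subsection{Polygons}

Polygons include their boundaries. Following~\cite{KMMS19}, $\kgon$ is the class of simple polygons with at most $k$ edges, and $\kuniongon$ is the class of unions of simple polygons with at most $k$ edges in total. Let $\disjoint_k$ be the class of unions of at most $k$ pairwise disjoint closed triangles.

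\begin{observation}\label{obs:disjoint}
On the grid, a union of disjoint simple polygons with $k$ edges in total coincides with a member of $\disjoint_{4k}$, and a member of $\kuniongon$ coincides with a member of $\disjoint_{O(k^2)}$.
\end{observation}

\begin{proof}
In the first case, triangulating the polygons splits them into at most $4k$ points, open segments and open triangles. In the second case, triangulating the bounded faces of the arrangement of the $k$ supporting lines gives $O(k^2)$ such pieces. Shrink every open piece slightly, to a closed one with the same grid points. The pieces are now compact and disjoint, so the points and segments can be thickened to disjoint triangles without gaining grid points.
\end{proof}

\subsection{Differential privacy}

We use basic composition (the parameters $\eps$ and $\delta$ add up over adaptively chosen mechanisms), group privacy, and the following three tools.

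\begin{theorem}[Exponential mechanism~\cite{MT07}]\label{thm:em}
Let $H$ be a fixed finite list of hypotheses. Choosing $h\in H$ with probability proportional to $(1+\eps/4)^{-n\cdot\error_S(h)}$ is $(\eps/2,0)$-differentially private. With probability at least $1-\beta$, the number of mistakes of $h$ on $S$ exceeds the minimum over $H$ by at most $\frac8\eps\ln\frac{|H|}{\beta}$.
\end{theorem}

\begin{theorem}[Interior point~\cite{CLNSS23}]\label{thm:ip}
There is an $(\eps,\delta)$-differentially private polynomial-time algorithm that, given $m_0=O\big(\frac{\log^*q}{\eps}\log^2\frac{\log^*q}{\beta\delta}\big)$ integers in $[-q,q]$, with probability at least $1-\beta$ returns an integer between their minimum and their maximum (inclusive).
\end{theorem}

\begin{theorem}[Counting with relative error~\cite{PREM25}]\label{thm:prem}
Let $\mathcal Q$ be a family of subsets of a finite set $U$. There is an $(\eps,\delta)$-differentially private algorithm, running in time polynomial in $n,|U|,|\mathcal Q|$, that given $S\in U^n$ returns estimates $\hat e_A$ for all $A\in\mathcal Q$. With probability at least $1-\beta$, all of them satisfy
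$$\big|\hat e_A-|S\cap A|\big|\le\frac{|S\cap A|}{200}+\Delta,\qquad\text{where }\ \Delta=\frac1\eps\polylog\frac{n|U||\mathcal Q|}{\eps\beta\delta}.$$
\end{theorem}

\section{A Generic Construction via Brackets}\label{sec:generic}

In this section we reduce private agnostic learning to a task on unlabeled points. For $z\in\R^2$ write $\hat z=(z,1)$, and for $a\in\R^3$ let $h_a=\{z:\langle a,\hat z\rangle\ge0\}$. Every closed halfplane has this form.

\begin{definition}
A {\em bracket} is a set $V$ of at most three rational vectors in $\R^3$. Its {\em core} and its {\em gap} are
$$I_V=\bigcap_{v\in V}h_v\qquad\text{and}\qquad G_V=\{z:\langle v,\hat z\rangle>0>\langle v',\hat z\rangle\text{ for some }v,v'\in V\}.$$
We say that $V$ {\em encloses} $h_a$ if $a$ is a combination of $V$ with strictly positive coefficients. A family $\BBB$ of brackets is an {\em $s$-bracketing} of $S$ if every closed halfplane is enclosed by some $V\in\BBB$ with $|S\cap G_V|\le s$.
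\end{definition}

If $V$ encloses $h_a$, then $I_V\subseteq h_a\subseteq I_V\cup G_V$. The first inclusion is important: it lets us approximate disjoint triangles by sets that are still disjoint.

Given $\BBB$, let $\FFF$ be the family of all nonempty bounded intersections of three cores. Its members are compact and convex. We say that $F\in\FFF$ {\em spans} an interval $J$ if the projection of $F$ to the $x$-axis contains $J$, and we write $F_J=F\cap(J\times\R)$. We consider all intervals (open, closed, half-open, or single points) whose endpoints are infinite or are endpoints of such projections. The family $\RRR$ of {\em regions} consists of:
\begin{itemize}[itemsep=0pt]
\item the empty set, and the sets $F_J$ where $F$ spans $J$;
\item the sets $R(J,F^-,F^+)$ of points of $J\times\R$ that are strictly above $F^-$ and strictly below $F^+$, where $F^-$ and $F^+$ span $J$. Either of $F^-,F^+$ may be absent.
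\end{itemize}
There are $|\BBB|^{O(1)}$ regions, and each is a Boolean combination of $O(1)$ halfplanes.

A {\em region tree} is an ordered tree whose nodes are labeled by regions, such that every internal node has three children, labeled by disjoint subsets of its own label. Its {\em size} is its number of internal nodes, and its {\em hypothesis} is the union of the labels of its leaves.

\begin{algorithm}[H]
\caption{\bf\texttt{PartitionLearner}}
{\bf Input:} Labeled sample $S$ of size $n$, parameters $k,\eps,\delta$.\\
{\bf Tool used:} An $(\eps/2,\delta)$-differentially private procedure $\AAA$ that returns a family of brackets.
\begin{enumerate}[leftmargin=15pt,itemsep=1pt]
\item Run $\AAA$ on the points of $S$ to obtain $\BBB$, and construct the regions $\RRR$.
\item\label{step:tree} Let $K=k\,(1+4\lceil\log_2(4k+1)\rceil)$. Choose a region tree of size at most $K$, where a tree with hypothesis $h$ has probability proportional to $(1+\eps/4)^{-n\cdot\error_S(h)}$.
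\item Return the hypothesis of the chosen tree.
\end{enumerate}
\end{algorithm}

The next claim is a form of the standard binary space partition argument~\cite{PY90}.

\begin{claim}\label{claim:smallTree}
The union of any family $\FFF'\subseteq\FFF$ of at most $k$ pairwise disjoint sets is the hypothesis of a region tree of size at most $K$.
\end{claim}

\begin{proof}
The endpoints of the projections of the sets in $\FFF'$ cut the $x$-axis into at most $4k+1$ {\em atoms}, which are points and open intervals. Fix a balanced binary hierarchy of intervals whose leaves are the atoms. We build the tree from the top, starting with $R=\R^2$ and $J=\R$.

Consider a node with region $R=R(J,F^-,F^+)$, where $F^\pm\in\FFF'$ when present. If $F\in\FFF'$ meets $R$, then $F_J\subseteq R$, because two disjoint compact convex sets with overlapping projections are separated by a non-vertical line. We apply the first of the following rules that fits.
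\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If no $F\in\FFF'$ meets $R$, make the node a leaf and relabel it $\emptyset$.
\item If some $F\in\FFF'$ meets $R$ and spans $J$, the children are $R(J,F^-,F)$, the leaf $F_J$, and $R(J,F,F^+)$.
\item Otherwise some $F\in\FFF'$ meets $R$ without spanning $J$, so $J$ is not an atom. If $J_1,J_2$ are its halves in the hierarchy, the children are $R(J_1,F^-,F^+)$, $R(J_2,F^-,F^+)$, and the leaf $\emptyset$.
\end{enumerate}
In (b) and (c) the children partition $R$, so the leaves cover exactly the union of $\FFF'$.

Charge every internal node to the pair $(F,J)$ named in its rule. The nodes whose labels contain the nonempty set $F_J$ form a path from the root. After a charge to $(F,J)$, this path either ends in a leaf or moves to a smaller interval, so the pair is charged only once. If $J$ has a parent $J'$ in the hierarchy, then $J'$ was split on this path by rule (c), so the projection of $F$ meets $J'$ and does not contain it. Every level has at most two such intervals $J'$. Hence every $F$ is charged at most $1+4\lceil\log_2(4k+1)\rceil$ times.
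\end{proof}

\begin{claim}\label{claim:sample}
Step~\ref{step:tree} can be implemented in time polynomial in $n$, $k$ and the description length of $\BBB$.
\end{claim}

\begin{proof}
Let $q(R)$ be the number of positive examples in $R$ minus the number of negative ones. The leaves of a tree are disjoint, so $n\cdot\error_S(h)$ is the number of positive examples in $S$ minus the sum of $q$ over the leaves. The probability of a tree is therefore proportional to the product of $(1+\eps/4)^{q(R)}$ over its leaves. The total of this product over the trees of size $j$ with root label $R$ satisfies
$$W(R,0)=(1+\eps/4)^{q(R)},\qquad W(R,j)=\sum_{\substack{R_1,R_2,R_3\subseteq R\\ \text{disjoint}}}\ \sum_{j_1+j_2+j_3=j-1}\ \prod_{i=1}^3W(R_i,j_i).$$
We fill this table, choose $(R,j)$ with $j\le K$ in proportion to $W(R,j)$, and then recursively choose a summand in proportion to its value.
\end{proof}

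\begin{theorem}\label{thm:generic}
Suppose that $\AAA$ is efficient, that it returns at most $M$ brackets, and that with probability at least $1-\beta/3$ they form an $s$-bracketing of $S$. Then \texttt{PartitionLearner} is efficient and $(\eps,\delta)$-differentially private. If the best concept in $\disjoint_k$ has error $\opt\le\tau$, and
$$n\ge C\left(\frac{ks}{\alpha}+\frac{K\log M+\log\frac3\beta}{\alpha\eps}+\frac{\tau+\alpha}{\alpha^2}\left(K\log K\log\frac2\alpha+\log\frac3\beta\right)\right),$$
then with probability at least $1-\beta$ its output $h$ has $\error_\DDD(h)\le\opt+\alpha$.
\end{theorem}

\begin{proof}
Privacy follows by composition, and efficiency from Claim~\ref{claim:sample}. Let $c$ be the best concept. In every triangle of $c$, replace each of the three halfplanes by the core of an enclosing bracket whose gap contains at most $s$ examples. The triangle shrinks to a member of $\FFF$ or to the empty set, and loses at most $3s$ examples. By Claim~\ref{claim:smallTree}, some tree of size at most $K$ makes at most $3ks$ more mistakes on $S$ than $c$ does. There are at most $(2|\RRR|)^{3K+1}=M^{O(K)}$ trees, so Theorem~\ref{thm:em} gives $\error_S(h)\le\error_S(c)+\alpha/2$.

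Both $h$ and $c$ belong to a fixed class of VC dimension $O(K\log K)$. Apply Theorem~\ref{thm:vc}(ii) to its error sets with $p=\tau+\alpha$. First, $\error_S(c)\le\opt+\alpha/4$, and so $\error_S(h)\le\opt+3\alpha/4$. Second, the function $e\mapsto e-\frac\alpha4\max\{1,e/p\}$ is strictly increasing, so $\error_\DDD(h)>\opt+\alpha$ would imply $\error_S(h)>\opt+3\alpha/4$.
\end{proof}

\section{Private Brackets in the Plane}\label{sec:brackets}

We now construct the procedure $\AAA$, first with pure privacy and then with approximate privacy. Both constructions derive their brackets from finite point sets.

\begin{observation}\label{obs:dual}
Given a nonempty finite set $Y$ of rational points, one can compute in polynomial time a family $\BBB(Y)$ of $O(|Y|^2)$ brackets that enclose all closed halfplanes, and whose gaps are disjoint from $Y$. Moreover, if $V\in\BBB(Y)$ encloses $h_a$ and $y\in Y$ has $\langle a,\hat y\rangle\ge0$, then $\langle v,\hat y\rangle\ge0$ for all $v\in V$. The same holds with $\le$ in place of $\ge$.
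\end{observation}

\begin{proof}
The planes $\{a:\langle a,\hat y\rangle=0\}$ for $y\in Y$, together with the coordinate planes, cut $\R^3\setminus\{0\}$ into relatively open pointed cones of total complexity $O(|Y|^2)$. Triangulate these cones without adding rays. For every resulting relatively open cone, of dimension one, two or three, take its generators as a bracket. The sign of $\langle a,\hat y\rangle$ is constant on each cone, and the generators lie in its closure.
\end{proof}

\subsection{Pure privacy via reweighting}

We keep public weights on the whole grid and construct brackets whose gaps have small weight. If a gap nevertheless contains many examples, we increase its weight, as in the reweighting method of Chazelle and Welzl~\cite{CW89}. The total weight barely grows, so no grid point can be in many of the selected gaps. This one fact gives both privacy and utility. Charging an example only for the selections that contain it goes back to~\cite{GLMRT10,KMMS19}, and making such an argument pure by subsampling is due to Ghazi et al.~\cite{GKKMS24}.

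\begin{algorithm}[H]
\caption{\bf\texttt{ReweightBrackets}}
{\bf Input:} Sample $S$ of $n$ points from $X=X_d^2$, privacy parameter $\eps$.\\
{\bf Settings:} $\rho=n+\lceil\log_2|X|\rceil$, \ $L=\lceil\log_\rho(3|X|)\rceil$, \ $T=2nL$.
\begin{enumerate}[leftmargin=15pt,itemsep=1pt]
\item Keep every example independently with probability $p=\eps/3$, and call the result $S'$. Set $w(z)=1$ for all $z\in X$.
\item For $t=1$ to $T$:
\begin{enumerate}[itemsep=1pt]
\item\label{step:net} Draw a set $Y_t$ of $\lceil C\rho T\log(\rho T)\rceil$ independent points in proportion to $w$. Redraw it until every $V\in\BBB(Y_t)$ has $w(G_V)\le w(X)/(\rho T)$.
\item Choose $V_t\in\BBB(Y_t)$, where $V$ has probability proportional to $(1+\frac1{2L})^{|S'\cap G_V|}$.
\item Multiply the weight of every grid point in $G_{V_t}$ by $\rho$.
\end{enumerate}
\item Return $\BBB=\bigcup_t\BBB(Y_t)$.
\end{enumerate}
\end{algorithm}

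\begin{claim}\label{claim:fewHits}
In every execution, every $z\in X$ belongs to at most $L$ of the gaps $G_{V_1},\dots,G_{V_T}$.
\end{claim}

\begin{proof}
Every iteration multiplies $w(X)$ by at most $1+1/T$. Hence $w(z)\le w(X)\le 3|X|\le\rho^L$ throughout.
\end{proof}

\begin{theorem}\label{thm:pure}
Algorithm \texttt{ReweightBrackets} is efficient and $(\eps,0)$-differentially private. It returns $\poly(n\log d)$ brackets, which with probability at least $1-\beta$ form an $s$-bracketing of $S$ for $s=\frac C\eps\log\frac{dn}{\beta}$.
\end{theorem}

\begin{proof}
{\em Privacy.} Fix a transcript $(Y_t,V_t)_{t\le T}$. Given the past, the distribution of $Y_t$ does not depend on the data. Adding a point $z$ to $S'$ does not decrease any normalizing sum, and by Claim~\ref{claim:fewHits} it multiplies at most $L$ numerators by $1+\frac1{2L}$. So it at most doubles the probability of the transcript. A point added to $S$ enters $S'$ with probability $p$, and therefore changes the probability of the transcript by a factor in $[1-p,1+p]$. Replacing a point thus changes it by a factor of at most $\frac{1+p}{1-p}\le e^\eps$.

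{\em Utility.} We may assume $\log_2(2/\beta)\le n$, as otherwise $s\ge n$. Let $M_0=\rho^{O(1)}$ bound $|\BBB(Y_t)|$, and let $s'=3L\ln(16M_0)=O(\log(dn))$. Call an iteration {\em unlucky} if one of its gaps contains at least $s'$ points of $S'$, and yet the selected gap contains none. Given the past, this has probability at most $M_0(1+\frac1{2L})^{-s'}\le\frac1{16}$. So the probability of $T/2$ or more unlucky iterations is at most $2^T16^{-T/2}\le\beta/2$. On the other hand, Claim~\ref{claim:fewHits} gives $\sum_t|S'\cap G_{V_t}|\le nL=T/2$, so at least $T/2$ selected gaps contain no point of $S'$. Hence, with probability at least $1-\beta/2$, there is an iteration in which all gaps contain fewer than $s'$ points of $S'$.

Gaps have constant VC dimension, so they cut out $n^{O(1)}$ subsets of $S$. By the Chernoff bound, except with probability $n^{O(1)}e^{-ps/8}\le\beta/2$, every such subset of size more than $s$ keeps at least $ps/2\ge s'$ points in $S'$. The brackets of the above iteration then form an $s$-bracketing of $S$.

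{\em Running time.} By Theorem~\ref{thm:vc}(i) and Observation~\ref{obs:dual}, every attempt in Step~\ref{step:net} succeeds with probability at least $1/2$. The weight $w$ is constant on the faces of an arrangement of at most $3T$ lines with $O(\log d)$-bit coefficients. The grid points in a rational polygon can be counted in polynomial time~\cite{Barvinok94}. This lets us compute $w(G_V)$ exactly, and sample from $w$ by binary search on the coordinates.
\end{proof}

\subsection{Approximate privacy via zones}

A finite set $\Lambda$ of lines partitions the plane into relatively open convex {\em faces}: vertices, edges and cells. A line {\em crosses} a set if the set has points strictly on both sides of it. The {\em zone} $Z_\Lambda(\ell)$ of a line $\ell$ is the set of points of the square $[0,d]^2$ whose face is crossed by $\ell$. Adding lines to $\Lambda$ can only shrink zones. Our goal is to find $\Lambda$ for which all zones contain few examples. This suffices, by the following observation.

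\begin{observation}\label{obs:zones}
Suppose that $\Lambda$ contains the four lines bounding $[0,d]^2$, and let $Y$ be the set of its vertices. Then $\Lambda$ has $O(|\Lambda|^4)$ distinct zones, and they can be listed in polynomial time. If every zone contains at most $s$ points of $S$, then $\BBB(Y)$ is an $s$-bracketing of $S$.
\end{observation}

\begin{proof}
A face in the square is bounded, so it is crossed by $\ell$ exactly when it has vertices strictly on both sides of $\ell$. The zone of $\ell$ is thus determined by the signs of $\ell$ on $Y$, which gives the first statement. Now let $V\in\BBB(Y)$ enclose a halfplane with boundary $\ell$, and let $z\in[0,d]^2\setminus Z_\Lambda(\ell)$. Then $z$ is a convex combination of points of $Y$ that lie weakly on one side of $\ell$. By Observation~\ref{obs:dual}, the numbers $\langle v,\hat z\rangle$ for $v\in V$ are all nonnegative or all nonpositive, so $z\notin G_V$.
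\end{proof}

We begin with a procedure that keeps a constant fraction of its input out of every zone. It is a private version of the pairing technique of Megiddo~\cite{Megiddo84}, and it accesses the data only through medians.

A {\em private median} of a multiset $B$ of integers in $[-q,q]$ is computed as follows. Sort $B$, append $m_0$ copies of $q$, and apply Theorem~\ref{thm:ip} to the $m_0$ entries that follow position $\lfloor|B|/2\rfloor$. Inserting or deleting an element of $B$ replaces at most two of these entries. On success, at least $|B|/2-m_0$ elements of $B$ are at most the output, and at least as many are at least the output. The same applies to rationals in $[-q,q]$ with denominators at most $q$.\footnote{Apply the strictly increasing map $v\mapsto\lfloor q^2v\rfloor$. If the resulting interior point $i$ is the image of such a rational, return that rational (it can be found by continued fractions). Otherwise return $i/q^2$.} Below, $q=d^{O(1)}$.

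\begin{algorithm}[H]
\caption{\bf\texttt{FourLines}}
{\bf Input:} A multiset $P$ of grid points, possibly empty.
\begin{enumerate}[leftmargin=15pt,itemsep=1pt]
\item Let $x^*$ be a private median of the $x$-coordinates of $P$. Let $P_-,P_0,P_+$ be the points with $x<x^*$, $x=x^*$ and $x>x^*$. Let $y^*$ be a private median of the $y$-coordinates of $P_0$.
\item Order $P_-$ and $P_+$ uniformly at random, and pair their $i$th points for $i\le\min\{|P_-|,|P_+|\}$. Write the line through a pair as $y=b+a(x-x^*)$.
\item Let $b^*$ be a private median of the values $b$. Let $a_1$ and $a_2$ be private medians of the slopes of the pairs with $b\ge b^*$ and with $b\le b^*$, respectively.
\item Return the lines $x=x^*$, \ $y=y^*$, \ $y=b^*+a_1(x-x^*)$ \ and \ $y=b^*+a_2(x-x^*)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:four}
Algorithm \texttt{FourLines} can be made $(\hat\eps,\hat\delta)$-differentially private with respect to inserting, deleting or replacing a point, so that with probability at least $1-\hat\beta$ every zone of its four lines contains at most $\frac{15}{16}|P|+m$ points of $P$. Here $m=O\big(\frac{\log^*d}{\hat\eps}\log^2\frac{\log^*d}{\hat\beta\hat\delta}\big)$.
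\end{lemma}

\begin{proof}
Fix $x^*$ and insert a point into $P_-$ or $P_+$. A uniform order of the longer list is obtained from a uniform order of the shorter one by appending the new point and swapping it with a uniformly chosen position. Under this coupling at most one pair is replaced and at most one is added. So the input of each of the five medians changes in $O(1)$ elements. Privacy follows from group privacy and composition, after dividing the parameters by a constant.

Assume that all five medians succeed, let $m=2m_0$, and fix a line $\ell$. It suffices to find a union of faces that lies weakly on one side of $\ell$ and contains $|P|/16-2m_0$ points. If $\ell$ is vertical, take one of the closed halfplanes bounded by $x=x^*$. Otherwise, if $|P_0|\ge|P|/4$, take one of the two closed vertical rays from $(x^*,y^*)$. Each contains at least $|P|/8-m_0$ points.

In the remaining case there are $t\ge|P|/4-m_0$ pairs. Suppose that $\ell$ passes weakly below $(x^*,b^*)$ and has slope at least $a_1$. Then the wedge
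$$\{(x,y):\ x\le x^*,\ \ y\ge b^*+a_1(x-x^*)\}$$
lies weakly above $\ell$. It contains the left point of every pair with $b\ge b^*$ and $a\le a_1$. There are at least $(t/2-m_0)/2-m_0\ge|P|/16-2m_0$ such pairs. If the slope of $\ell$ is less than $a_1$, use the right points of the pairs with $b\ge b^*$ and $a\ge a_1$. If $\ell$ passes above $(x^*,b^*)$, argue symmetrically with $a_2$.
\end{proof}

We first describe the main algorithm informally. Suppose that every zone contains at most $u$ examples. Running \texttt{FourLines} inside every zone would reduce $u$ by a constant factor, but an example belongs to far too many zones. We therefore run it on a random sample of the zones only. Each run returns an independent draw from one distribution over quadruples of lines. After $N$ draws, a fresh draw crosses the face of a given example with probability only $\tilde O(1/N)$. So for a typical zone that was {\em not} sampled, the faces of most of its examples already lie inside the faces that \texttt{FourLines} would have produced there, and the zone is refined at no privacy cost.

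An example that belongs to a $2^{-j}$ fraction of the zones needs $N\approx2^j$ draws, and this is also the number of draws that its privacy allows. We therefore treat every value of $j$ separately. To find out which zones have been refined, we use Theorem~\ref{thm:prem} over the current faces, whose number does not depend on $d$.

\begin{algorithm}[H]
\caption{\bf\texttt{ShrinkZones}}
{\bf Input:} Sample $S$ of $n$ points from $X_d^2$, parameters $\eps,\delta,\beta$.\\
{\bf Settings:} $\kappa=\lceil\log_2n\rceil$, \ $N_j=C2^j\kappa$, \ $L=12C\kappa$, \ $T=\lceil20\log_2\frac n\beta\rceil$, \ $D=(2L+1)T\lceil50\ln n\rceil$.\\
{\bf Tools used:} \texttt{FourLines} with failure probability $\frac1{10\kappa}$ and error $m$, and Theorem~\ref{thm:prem} with failure probability $\beta/n^3$ and error $\Delta$ (for $|U|,|\mathcal Q|\le n^{34}$). Both have privacy parameters $(\eps/D,\delta/D)$. Let $s=\max\{1000,\,100\kappa m,\,200\Delta\}$.
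\begin{enumerate}[leftmargin=15pt,itemsep=1pt]
\item Let $\Lambda$ consist of the four lines bounding $[0,d]^2$, and let $u=n$.
\item While $u>s$, perform a {\em round}: let $\ZZZ$ be the list of distinct zones of $\Lambda$, repeat the following {\em iteration} $T$ times or until $\ZZZ$ is empty, and then set $u\leftarrow0.98u$.
\begin{enumerate}[itemsep=1pt]
\item For a point $z$, let $\pi(z)$ be the fraction of the sets in $\ZZZ$ that contain $z$. For $1\le j\le\kappa$, let $U_j=\{z:2^{-j}<\pi(z)\le2^{1-j}\}$.
\item\label{step:cap} For every $j$, draw a batch of $N_j$ independent uniform members of $\ZZZ$. If for some $j$ a point of $U_j$ belongs to more than $L$ members of batch $j$, end the iteration.
\item\label{step:add} For every $j$ and every $Z$ in batch $j$, run \texttt{FourLines} on $S\cap Z\cap U_j$. Add to $\Lambda$ the returned lines, and the vertical lines through their pairwise intersection points.
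\item\label{step:test} Use Theorem~\ref{thm:prem}, over the faces of $\Lambda$, to estimate $|S\cap Z\cap Z'|$ for every $Z\in\ZZZ$ and every zone $Z'$ of the current $\Lambda$. Delete $Z$ from $\ZZZ$ if all its estimates are at most $0.97u$.
\end{enumerate}
\item Return $\BBB(Y)$, where $Y$ is the set of vertices of $\Lambda$.
\end{enumerate}
\end{algorithm}

In the analysis we assume that $n$ exceeds a large constant, and that $1/\eps$, $\log(1/\beta)$ and $\log^*d$ are at most $n$. Otherwise the bound in Theorem~\ref{thm:approx} below is at least $n$, and we can skip Step~2. There are at most $\lceil50\ln n\rceil$ rounds, hence $O(n\log n)$ iterations, and each adds $O(n^2\log^2n)$ lines of $O(\log d)$ bits. So in every execution $|\Lambda|\le n^4$, there are $O(n^8)$ faces, and there are at most $n^{17}$ zones. The sets in $\ZZZ$ and the sets $U_j$ are unions of faces. It follows that the algorithm is efficient.

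\begin{claim}\label{claim:zonesPrivacy}
Algorithm \texttt{ShrinkZones} is $(\eps,\delta)$-differentially private.
\end{claim}

\begin{proof}
The sets $U_j$, the batches, and the test in Step~\ref{step:cap} depend on $S$ only through earlier outputs. If the test passes, replacing one example affects the inputs of at most $2L$ runs of \texttt{FourLines}. Together with Step~\ref{step:test}, an iteration costs at most $2L+1$ times $(\eps/D,\delta/D)$. Now compose over the iterations.
\end{proof}

Define $\load_\Lambda(Z)=\max_\ell|S\cap Z\cap Z_\Lambda(\ell)|$. The next claim is the heart of the proof.

\begin{claim}\label{claim:progress}
Fix the state at the start of an iteration, and suppose that every set in $\ZZZ$ contains at most $u$ points of $S$. Let $Z$ be a uniform member of $\ZZZ$, independent of the iteration. With probability at least $1/2$, the test in Step~\ref{step:cap} passes and the set $\Lambda'$ of lines after Step~\ref{step:add} satisfies $\load_{\Lambda'}(Z)\le0.96u$.
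\end{claim}

\begin{proof}
The number of members of batch $j$ that contain a given face of $U_j$ is binomial with mean at most $2C\kappa=L/6$. It exceeds $L$ with probability at most $2^{-L}\le n^{-12}$. So the test fails with probability at most $1/20$, and we may analyze the process that performs Step~\ref{step:add} regardless of the test.

Let $\mu_j$ be the distribution of the output of \texttt{FourLines} on $S\cap Z\cap U_j$ for a uniform $Z\in\ZZZ$. Batch $j$ produces $N_j$ independent draws from $\mu_j$. Let $\Lambda_j$ consist of their lines and of the vertical lines through their intersection points. Every face of $\Lambda_j$ is an intersection of at most four open or closed halfplanes, and no drawn line crosses it. As $A$ ranges over such intersections, the sets $\{\text{quadruples with a line that crosses }A\}$ have constant VC dimension. By Theorem~\ref{thm:vc}(i), with probability at least $19/20$,
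\begin{equation}\label{eq:net}
\Pr_{Q\sim\mu_j}[\text{a line of $Q$ crosses }A]\le\frac{2^{-j}}{1000}\qquad\text{for every $j$ and every face $A$ of }\Lambda_j.
\end{equation}
Condition on draws for which~(\ref{eq:net}) holds. The same bound holds for the faces of $\Lambda'$, since each is contained in a face of $\Lambda_j$.

For the analysis only, run \texttt{FourLines} on $S\cap Z\cap U_j$ for every $j$, and let $Q_j$ be the output. Then $Q_j\sim\mu_j$. Call an example $z\in S\cap Z$ {\em exceptional} if $\pi(z)\le2^{-\kappa}$, or if $z\in U_j$ and a line of $Q_j$ crosses the face of $z$ in $\Lambda'$. The expected number of exceptional examples is at most
$$n2^{-\kappa}+\sum_j\sum_{z\in S\cap U_j}\frac{2^{-j}}{1000}\ \le\ 1+\sum_{z\in S}\frac{\pi(z)}{1000}\ =\ 1+\frac{\mathbb E\,|S\cap Z|}{1000}\ \le\ \frac{u}{500}.$$
By Markov's inequality, with probability at least $4/5$ there are at most $u/100$ of them. In addition, with probability at least $9/10$ all the $Q_j$ satisfy the guarantee of Lemma~\ref{lem:four}.

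Suppose that both events occur, and fix a line $\ell$. Let $z\in S\cap Z\cap U_j$ be non-exceptional. Its face in $\Lambda'$ is relatively open and is not crossed by any line of $Q_j$, so it is contained in the face of $z$ in the arrangement of $Q_j$. Hence $z\in Z_{\Lambda'}(\ell)$ implies $z\in Z_{Q_j}(\ell)$, and
$$|S\cap Z\cap Z_{\Lambda'}(\ell)|\le\frac u{100}+\sum_{j=1}^\kappa\left(\frac{15}{16}|S\cap Z\cap U_j|+m\right)\le\frac u{100}+\frac{15u}{16}+\frac u{100}\le0.96u.$$
The total failure probability is at most $\frac1{20}+\frac1{20}+\frac15+\frac1{10}<\frac12$.
\end{proof}

\begin{theorem}\label{thm:approx}
Algorithm \texttt{ShrinkZones} is efficient and $(\eps,\delta)$-differentially private. It returns $\poly(n)$ brackets, which with probability at least $1-\beta$ form an $s$-bracketing of $S$ for
$$s=\frac{\log^*d}{\eps}\cdot\polylog\frac{n}{\beta\delta}.$$
\end{theorem}

\begin{proof}
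Privacy is Claim~\ref{claim:zonesPrivacy}, and the value of $s$ follows from the settings, since $D=\polylog(n/\beta)$. We show that after every round all zones contain at most $u$ examples. This is true initially.

Consider a round that starts with this property. As long as Theorem~\ref{thm:prem} succeeds, its estimates are accurate to within $u/200+\Delta\le u/100$. So Step~\ref{step:test} deletes every $Z$ of load at most $0.96u$, and deletes only sets of load at most $0.98u$. Consider the quantity that equals $|\ZZZ|$ until Theorem~\ref{thm:prem} first fails, and $0$ afterwards. By Claim~\ref{claim:progress}, its expectation drops by at least half in every iteration. Hence, except with probability $n^{17}2^{-T}+T\beta/n^3\le(T+1)\beta/n^3$, no failure occurs and the list is emptied.

In that case every zone $Z$ from the start of the round ends with load at most $0.98u$, because loads never increase. The new zone of a line is contained in its old zone, so it contains at most $0.98u$ examples. A union bound over the rounds and Observation~\ref{obs:zones} complete the proof.
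\end{proof}

Theorems~\ref{thm:pure} and~\ref{thm:approx} are the formal version of Theorem~\ref{thm:introCutting}. Substituting them into Theorem~\ref{thm:generic} gives our learners.

\begin{theorem}\label{thm:main}
For every $\tau\in[0,1]$ there is an efficient $(\eps,\delta)$-differentially private algorithm that, whenever the best concept in $\disjoint_k$ has error $\opt\le\tau$, achieves error at most $\opt+\alpha$ with probability at least $1-\beta$ using
$$\tilde O\left(\frac{k(\tau+\alpha)}{\alpha^2}+\frac{k\lambda}{\alpha\eps}\right)\text{ examples},\qquad\text{where }\lambda=\begin{cases}\log^*d&\text{if }\delta>0,\\ \log d&\text{if }\delta=0.\end{cases}$$
\end{theorem}

With $\tau=1$ and Observation~\ref{obs:disjoint}, this proves Theorem~\ref{thm:introSimple} and the upper bound in Theorem~\ref{thm:introUnion}.

\begin{remark}\label{rem:optimal}
For $k\le d$, staircase polygons realize $\Omega(k)$ independent thresholds, one per column. So $\kgon$ has VC dimension $\Omega(k)$ and Littlestone dimension $\Omega(k\log d)$. The former implies that agnostic learning requires $\Omega(k/\alpha^2)$ examples. By~\cite{FX15,BNS13}, the latter implies that learning with pure privacy requires $\tilde\Omega(\frac{k\log d}{\alpha\eps})$ examples, even for improper learners and correct labels.
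\end{remark}

\section{A Lower Bound for Unions of Overlapping Polygons}

In this section we show that the $k^2$ in our bound for $\kuniongon$ is essentially the best possible for efficient learners.

An {\em $r$-uniform hypergraph} on $[N]$ is a list of $M$ edges, each an ordered tuple of $r$ distinct vertices. We call it an {\em expander} if every $t\le N^{0.99}$ edges cover at least $0.9rt$ vertices. Given a predicate $P:\{0,1\}^r\to\{0,1\}$ and a noise rate $\nu\in[0,1/2)$, its {\em local generator} draws a uniform $\xi\in\{0,1\}^N$. For every edge $(i_1,\dots,i_r)$, it outputs the bit $P(\xi_{i_1},\dots,\xi_{i_r})$, flipped independently with probability $\nu$.

\begin{assumption}\label{ass:prg}
For every constant $c$ there are arbitrarily large constants $r$, each with a predicate $P$ and a noise rate $\nu<1/2$, such that the following holds. For every sequence of $r$-uniform expanders with $N$ vertices and $M\le N^c$ edges, every family of polynomial-size circuits distinguishes the output of the local generator from a uniform string with advantage less than $1/2$, for all large $N$.
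\end{assumption}

With $\nu=0$ this is the expander-based pseudorandomness assumption for Goldreich's function~\cite{Goldreich00,AR16,AK19}. With $P$ the parity function and $\nu>0$, it is the expander form of the hardness of sparse parities with noise~\cite{Alekhnovich03}. Either one suffices. Local generators were previously used for hardness of learning in~\cite{DV21}.

The idea is to let lines in $r$ directions play the role of variables, and to let a point play the role of the edge formed by the $r$ lines through it. A grid of side $m$ has $O(m)$ such lines and $m^2$ points. The full grid is a poor expander, but we show that a random set of $m^{2-\gamma/2}$ of its points is a good one.

Fix $\gamma\in(0,1)$, let $g=\lceil16/\gamma\rceil$, and take $r>4000g$, $P$ and $\nu$ from Assumption~\ref{ass:prg} with $c=2g$. For a large $N$ divisible by $r$, let
$$m=N^g,\qquad M=\lfloor m^{2-\gamma/2}\rfloor\le N^{2g},\qquad k=3r(r+1)m.$$
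The {\em lines of direction $j\in[r]$} are the lines $x+jy=v$ for $v\in[(r+1)m]$. Every point of $[m]^2$ lies on one line of each direction. Let $z_1,\dots,z_M$ be uniformly random distinct points of $[m]^2$.

\begin{claim}\label{claim:lines}
With probability $1-o(1)$, every $t\le N$ of the points lie on at least $0.95rt$ distinct lines.
\end{claim}

\begin{proof}
Let $A$ be a minimal violating set, with $|A|=t$. By minimality, every point of $A$ lies on fewer than $0.95r$ lines that contain no other point of $A$. So it shares more than $r/20$ of its lines with other points of $A$, and different lines give different points. Given an ordering of $A$, call a point {\em determined} if two of its lines contain earlier points. In a random ordering, a point is undetermined with probability at most $2/(r/20)=40/r$. Hence some ordering has at least $t(1-40/r)$ determined points.

We take a union bound over at most $M^t$ ordered tuples of indices, and at most $2^t$ choices of the determined positions. Given the earlier points, a determined point has at most $(tr)^2$ possible locations, each of probability at most $2/m^2$. Since $80/r\le\gamma/4$ and $t^2\le m^{\gamma/8}$, the probability that $A$ exists is at most
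$$(2M)^t\left(\frac{2t^2r^2}{m^2}\right)^{t(1-40/r)}\le\left(4r^2t^2m^{-\gamma/2+80/r}\right)^t\le\left(4r^2m^{-\gamma/8}\right)^t.$$
The sum over $t\ge1$ is $o(1)$.
\end{proof}

Split $[N]$ into $r$ equal blocks. Assign to every line $\ell$ of direction $j$ an independent uniform vertex $\phi(\ell)$ of block $j$. Let $E$ be the hypergraph whose $i$th edge lists the vertices assigned to the $r$ lines through $z_i$, in order of direction.

\begin{claim}\label{claim:expander}
With probability $1-o(1)$, the hypergraph $E$ is an expander.
\end{claim}

\begin{proof}
Fix points that satisfy Claim~\ref{claim:lines}, and a set of $t\le N^{0.99}$ of them. Reveal $\phi$ on their lines one at a time. Every value repeats an earlier one with probability at most $t/(N/r)\le rN^{-0.01}$. Covering fewer than $0.9rt$ vertices requires more than $rt/20$ repetitions. Summed over all sets of size $t$, this has probability at most
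$$M^t\,2^{rt}\,(rN^{-0.01})^{rt/20}\le\left(2^r\,r^{r/20}\,N^{2g-r/2000}\right)^t.$$
As $r>4000g$, the sum over $t\ge1$ is $o(1)$.
\end{proof}

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{ass:prg}, for every $\gamma\in(0,1)$ there is an $\alpha>0$ such that no efficient algorithm is, for all large $k$, an $(\alpha,1/4)$-agnostic learner for $\kuniongon$ over $X_k^2$ with sample complexity at most $k^{2-\gamma}$. This holds for non-private learners, and for any hypothesis representation that can be evaluated in polynomial time.
\end{theorem}

\begin{proof}
Let $\alpha=(1-2\nu)2^{-r}/8$, and suppose that such a learner exists. Fix points and a map $\phi$ for which $E$ is an expander. For $\sigma\in\{0,1\}^M$, let $\DDD_\sigma$ be the uniform distribution on $\{(z_i,\sigma_i)\}_{i\le M}$. Given $\sigma$, our distinguisher runs the learner on $\DDD_\sigma$ and on $\DDD_{\bar\sigma}$, where $\bar\sigma$ is the complement of $\sigma$. It accepts if either hypothesis has error at most $\frac12-\alpha$ on its own distribution. We stop each run after $100$ times the bound on its expected running time, so the distinguisher has size $\poly(N)$.

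Suppose that $\sigma$ is uniform. Each run sees at most $k^{2-\gamma}=o(M)$ labels, and the other labels are independent of its hypothesis. By Hoeffding's inequality, the distinguisher accepts with probability $o(1)$.

Now suppose that $\sigma$ comes from the generator, with seed $\xi$. Some pattern $\omega\in\{0,1\}^r$ is the restriction of $\xi$ to at least $2^{-r}M$ edges. Let $A$ be the set of the corresponding points. As the distinguisher treats $\sigma$ and $\bar\sigma$ alike, we may assume $P(\omega)=0$. With probability $1-o(1)$ over the noise, the negative labels in $A$ outnumber the positive ones by at least $(1-2\nu)|A|/2\ge4\alpha M$.

For every $j$ and every line $\ell$ of direction $j$ with $\xi_{\phi(\ell)}\ne\omega_j$, take a thin triangle that contains exactly the points of $[m]^2$ on $\ell$. The union $c$ of these triangles belongs to $\kuniongon$, and $c(z_i)=0$ if and only if $z_i\in A$. Let $c_0$ be a triangle that misses the grid. On a point outside $A$ exactly one of $c$ and $c_0$ errs, and on a point of $A$ both predict $0$. Hence
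$$\error_{\DDD_\sigma}(c)+\error_{\DDD_\sigma}(c_0)\le1-4\alpha,$$
and so $\opt\le\frac12-2\alpha$. The distinguisher therefore accepts with probability at least $\frac34-\frac1{100}-o(1)$, which contradicts Assumption~\ref{ass:prg}.
\end{proof}

\begin{remark}\label{rem:lowdegree}
Without any assumption, take any $r>4000g$ and let $P$ be the parity function. In an expander, every nonempty set of at most $N^{0.99}$ edges covers some vertex exactly once. The labels are therefore uniform and $k^{\Omega(\gamma)}$-wise independent, although a union of triangles correlates with them or with their complement. So every polynomial of degree $k^{o(1)}$ in the labels, with coefficients that may depend arbitrarily on the points, has the same expectation as on random labels. If it does not involve a given label, it has zero correlation with that label.
\end{remark}

\section{Conclusion and Future Work}

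We showed that label noise is compatible with efficient private learning of a polygon from a nearly linear sample, and that for unions of overlapping polygons it raises the exponent of $k$ from one to two, under a cryptographic assumption. Three questions remain. Can the lower bound be based on random hypergraphs or on a lattice problem? Can the learner return a polygon with exactly $k$ edges? Do private cuttings with $\log^*d$ error exist in every fixed dimension? Since a private cutting supplies candidate lines without looking at the labels, we expect it to be useful for other geometric optimization problems as well.

\end{document}
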